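\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]

\title{A short convergence proof for majorisation-minimisation on differences of lattice submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMeel and Parpas showed that the SubSup, SupSub and ModMod algorithms monotonically decrease a difference of lattice submodular functions and stop at a local minimum. We give a short, self-contained proof. Each modular bound is obtained by summing one inequality along a path, so that no continuous extension, base polyhedron or reduction to DR-submodular functions is needed. The proof covers the original algorithms, and shows that the bound on second differences which two of them require can be dispensed with. The same inequality gives the decomposition into a modular and a monotone part in one line.
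\end{abstract}

\section{Introduction}
Many discrete problems balance a benefit against a cost, both of them submodular. An example is the placement of sensors that come in several strengths and are sold at a bulk discount. The possible decisions then form a lattice
\[
D=\prod_{i=1}^n\{0,\ldots,k_i-1\},
\]
ordered componentwise, with least element $0$ and greatest element $K$. Writing $\wedge$ and $\vee$ for the componentwise minimum and maximum, $f:D\to\mathbb{R}$ is \emph{submodular} if
\begin{equation}\label{sub}
f(x)+f(y)\geq f(x\wedge y)+f(x\vee y)\qquad(x,y\in D).
\end{equation}
A \emph{modular} function is a sum of functions of one coordinate each; it satisfies \eqref{sub} with equality. The objective to be minimised is $v=f-g$, with $f$ and $g$ submodular.

\begin{defn}[Local minimum]
The \emph{neighbours} of $x$ are those points $x\pm e_i$ that lie in $D$, where $e_i$ is the $i$th unit vector. Let $N(x)$ consist of $x$ and its neighbours. Then $x$ is a \emph{local minimum} of $v$ if $v(x)\leq v(z)$ for all $z\in N(x)$.
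\end{defn}

For set functions, Narasimhan and Bilmes \cite{nb} introduced the SubSup algorithm, and Iyer and Bilmes \cite{ib} added SupSub and ModMod. Each repeatedly replaces one or both of $f,g$ by a modular bound and minimises the result. McMeel and Parpas \cite{mp} carried all three over to $D$. Their main result, Theorem \ref{main} below, is that the algorithms descend to a local minimum. They take their lower bound from Bach's extension to product measures and its greedy algorithm \cite{bach}. For the upper bound they first subtract a quadratic to make $f$ DR-submodular, that is, submodular and concave in each coordinate. They then derive two intermediate inequalities from four telescoping sums, and relax these. More recently, guarantees for related algorithms have been obtained by passing to a difference of convex functions, for sets in \cite{eoh} and for general discrete domains in \cite{ohe}.

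Our proof stays inside $D$ and uses only \eqref{sub}. The point is to compare a change of one coordinate only with changes \emph{between the same two values} of that coordinate. The upper bounds of \cite{mp} compare a move from $a$ to $b$ with a move from $0$ to $b-a$, and this is the only reason that they need concavity. Without that shift, each bound is a single sum along a path.

Several ingredients are classical. Inequality \eqref{key} is the antitone differences property of Topkis \cite{topkis}. The proof of Lemma \ref{lower} is the usual one for Edmonds' greedy vectors \cite{edmonds,fujishige}, carried out directly on $D$. For set functions, Lemma \ref{upper} gives the bounds that Jegelka and Bilmes \cite{jb} drew from the inequalities of Nemhauser, Wolsey and Fisher \cite{nwf}. The passage from tight bounds to local optimality follows \cite{nb,ib}. Our contribution is the lattice form of Lemma \ref{upper}, which we have not seen elsewhere, and the resulting proof, from which both the convex analysis and the DR reduction have gone.

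\subsection{Outline}
Section 2 proves the bounds and Section 3 deduces the main theorem. Neither relies on any cited result. Section 4, which is not needed for the main theorem, treats the decompositions and additive bounds of \cite{mp}, and continuous domains. Section 5 concludes.

\section{Preliminaries}

\subsection{An inequality}
Let $z[i:a]$ be the point $z$ with its $i$th coordinate set to $a$, and put
\[
\Delta_i f(a,b\mid z)=f(z[i:b])-f(z[i:a]).
\]
This is the change in $f$ when coordinate $i$ moves from $a$ to $b$ while the others are held at $z$. If $f$ is submodular, then
\begin{equation}\label{key}
\Delta_i f(a,b\mid z)\geq\Delta_i f(a,b\mid z')\qquad\text{for }a\leq b\text{ and }z\leq z',
\end{equation}
since this is \eqref{sub} for the points $z[i:b]$ and $z'[i:a]$. Exchanging $a$ and $b$ negates both sides, so the inequality is reversed for a downward move.

\subsection{A lower bound}
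A \emph{chain} $C$ is a sequence $0=p_0<p_1<\cdots<p_r=K$ in which each step adds a unit vector. If step $s$ raises coordinate $i$ from $j-1$ to $j$, let $w_i(j)=g(p_s)-g(p_{s-1})$. The lower bound used in \cite{mp} is the modular function
\[
h_C(y)=g(0)+\sum_{i=1}^n\sum_{j=1}^{y_i}w_i(j).
\]

\begin{lem}\label{lower}
If $g$ is submodular, then $h_C\leq g$, with equality on $C$.
\end{lem}
\begin{proof}
Go from $0$ to $y$ through the points $y\wedge p_s$. This path raises coordinate $i$ from $j-1$ to $j$ at the same step as $C$ does if $j\leq y_i$, and stands still at that step otherwise. Since $y\wedge p_s\leq p_s$, each such move changes $g$ by at least $w_i(j)$, by \eqref{key}. Summing gives $g(y)\geq h_C(y)$. If $y$ lies on $C$, the moves are steps of $C$ itself, and equality holds.
\end{proof}

\subsection{Upper bounds}
Fix $x\in D$ and define
\begin{align}
m^-(y)&=f(x)+\sum_{i:\,y_i<x_i}\Delta_i f(x_i,y_i\mid x)+\sum_{i:\,y_i>x_i}\Delta_i f(x_i,y_i\mid 0),\label{minus}\\
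m^+(y)&=f(x)+\sum_{i:\,y_i<x_i}\Delta_i f(x_i,y_i\mid K)+\sum_{i:\,y_i>x_i}\Delta_i f(x_i,y_i\mid x).\label{plus}
\end{align}
Both are modular, as the contribution of index $i$ depends on $y$ only through $y_i$.

\begin{lem}\label{upper}
If $f$ is submodular, then $m^-\geq f$ and $m^+\geq f$. At the point $x[i:a]$ we have $m^-=f$ if $a\leq x_i$, and $m^+=f$ if $a\geq x_i$.
\end{lem}
\begin{proof}
Go from $x$ to $y$ by changing each $x_i$ to $y_i$ in one move, making the downward moves first. Every downward move starts at a point $\leq x$, and every upward move at a point $\geq 0$. By \eqref{key}, each move changes $f$ by at most its term in \eqref{minus}, so $f(y)\leq m^-(y)$. If the upward moves are made first, they start at points $\geq x$ and the downward moves at points $\leq K$, which gives $f(y)\leq m^+(y)$. In the stated equality cases the bound reads $f(x)+\Delta_i f(x_i,a\mid x)=f(x[i:a])$.
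\end{proof}

These bounds suffice to run the algorithms. To cover the algorithms of \cite{mp} with their original bounds too, we check that those satisfy the same lemma. There, $q(y)=\lambda\sum_i y_i^2$ is chosen so that $\varphi=f-q$ is DR-submodular. With the normalisation $\varphi(0)=0$, the two bounds are $q$ plus the expressions \eqref{minus} and \eqref{plus} for $\varphi$, after the respective replacements
\begin{align*}
\Delta_i\varphi(x_i,y_i\mid 0)&\ \longrightarrow\ \Delta_i\varphi(0,\,y_i-x_i\mid 0)&&(y_i>x_i),\\
\Delta_i\varphi(x_i,y_i\mid K)&\ \longrightarrow\ \Delta_i\varphi(K_i,\,K_i+y_i-x_i\mid K)&&(y_i<x_i).
\end{align*}
Concavity in coordinate $i$ means that these replacements can only increase the terms, and the terms concerned are absent in the equality cases. So Lemma \ref{upper} holds for this pair as well, and below $m^\pm$ may denote either pair.

\section{Three algorithms}
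At the current point $x$, choose a non-empty family of chains through $x$ which together contain every neighbour of $x$. These are the $\mathcal{O}(n)$ permutations of \cite{mp}. Indeed $n$ chains suffice: for each $i$, extend to a chain those of $x-e_i,\,x,\,x+e_i$ that lie in $D$. The \emph{surrogates} at $x$ are
\[
S=f-h_C\ \ \text{(SubSup)},\qquad S=m-g\ \ \text{(SupSub)},\qquad S=m-h_C\ \ \text{(ModMod)},
\]
where $C$ runs over the chosen chains and $m$ over $\{m^-,m^+\}$.

Each algorithm tries its surrogates in any order. A trial returns a minimiser $y$ of $S$ on $D$. If $v(y)<v(x)$, the algorithm moves to $y$ and begins again. If every surrogate has been tried without success, it stops. This is the stopping rule of \cite[Lemma 3.1]{mp}.

\begin{theorem}\label{main}
Let $f,g$ be submodular on $D$ and let $v=f-g$. For each of SubSup, SupSub and ModMod, and any starting point:
\begin{enumerate}
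\item every trial at $x$ returns a point $y$ with $v(y)\leq v(x)$;
\item the algorithm stops after finitely many moves, at a local minimum of $v$.
\end{enumerate}
Both statements remain true if a trial returns any $y$ with $S(y)\leq\min_{N(x)}S$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lower} and \ref{upper}, every surrogate satisfies $S\geq v$ and $S(x)=v(x)$. If $S$ agrees with $v$ at a point $z\in N(x)$, then its trial returns $y$ with
\begin{equation}\label{mm}
v(y)\leq S(y)\leq S(z)=v(z).
\end{equation}
Taking $z=x$ proves the first statement.

Every neighbour $z$ lies on a chosen chain $C$, so that $h_C(z)=g(z)$, and one of $m^\pm$ equals $f$ at $z$. Hence in each algorithm some surrogate agrees with $v$ at $z$. If $v(z)<v(x)$, its trial succeeds by \eqref{mm}. So the algorithm can stop only at a local minimum. It does stop, because $D$ is finite and each move strictly decreases $v$.
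\end{proof}

The last sentence of the theorem matters for SupSub, whose trials are submodular maximisation problems. Any approximate solver meets the condition once its answer is replaced by the best point of $N(x)$ whenever that is better.

The proof also gives a stronger conclusion. Take the $i$th chain to contain the whole line $\{x[i:a]:0\leq a\leq K_i\}$, and solve the trials exactly. Then \eqref{mm} applies to every $z$ on these lines, so the final point cannot be improved by a change of any size in a single coordinate.

\section{Theoretical Analysis}
The decomposition theorem \cite[Theorem 4.1]{mp} is proved there by composing two decompositions, the first being the DR reduction. It too follows directly from \eqref{key}. The construction is that of Cunningham \cite{cunningham} for sets, and Schrijver \cite{schrijver} uses essentially the same weights on ring families.

\begin{theorem}\label{dec}
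Let $f$ be submodular with $f(0)=0$. Then $f=\mu_f+f'$, where $\mu_f$ is modular and $f'$ is submodular and non-decreasing, with $f'(0)=0$.
\end{theorem}
\begin{proof}
Let $\mu_f(y)=\sum_i\Delta_i f(0,y_i\mid K)$. Then $f'=f-\mu_f$ is submodular and vanishes at $0$. For $a\leq b$, inequality \eqref{key} gives
\[
\Delta_i f'(a,b\mid z)=\Delta_i f(a,b\mid z)-\Delta_i f(a,b\mid K)\geq0.\qedhere
\]
\end{proof}

Additive bounds now follow as in \cite{ib,mp}. Suppose $f(0)=g(0)=0$ and put $\mu=\mu_f-\mu_g$. Since $v=f'-g'+\mu$ and $f',g'$ are non-decreasing,
\[
\min v\ \geq\ \min(f'+\mu)-g'(K)\ \geq\ \min\mu-g'(K)=:M.
\]
Computing $M$ takes $\mathcal{O}(\sum_i k_i)$ function values. If an algorithm starts at $0$ and first moves to $x^1$, then $v(x^1)<0$. If later moves are accepted only when $v(y)\leq(1+\epsilon)v(x)$, for some $\epsilon>0$, there are therefore at most $\log(|M|/|v(x^1)|)/\log(1+\epsilon)$ of them.

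For completeness we recall why every objective has the form $f-g$, using the standard device of adding a strictly submodular function \cite{ib,mp}.

\begin{lem}
Suppose $|v|\leq B$ on $D$, and let $g(y)=-2B(\sum_i y_i)^2$. Then $g$ and $f=v+g$ are submodular.
\end{lem}
\begin{proof}
For comparable $x,y$, \eqref{sub} is an equality for every function. Otherwise the coordinate sums $\alpha$ of $x-(x\wedge y)$ and $\beta$ of $y-(x\wedge y)$ are at least $1$. The left side of \eqref{sub} minus the right side is then $4B\alpha\beta\geq4B$ for $g$, and at least $-4B$ for $v$.
\end{proof}

\subsection{Continuous domains}
The conclusion of \cite{mp} asks for a lower bound that applies to continuous functions. On a real box $\prod_i[0,K_i]$, inequality \eqref{key} and Lemma \ref{upper} hold with the same proofs, and Lemma \ref{lower} only needs longer steps. Let $0=p_0\leq\cdots\leq p_r=K$, where step $s$ raises a single coordinate $i_s$ from $a_s$ to $b_s$. Any given $x$ is a term of such a sequence with $r=2n$. Applying \eqref{key} to each move of the path $y\wedge p_s$ gives
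\[
g(y)\ \geq\ g(0)+\sum_{s=1}^r\Delta_{i_s}g\,(a_s\wedge y_{i_s},\ b_s\wedge y_{i_s}\mid p_s).
\]
The right side is modular. At $y=p_t$ its terms are $g(p_s)-g(p_{s-1})$ for $s\leq t$ and zero for $s>t$, so equality holds there. Modular minorants of this kind appear in \cite{bach} as dual potentials of a transport problem; the formula gives one explicitly, with no regularity assumption. The descent in Theorem \ref{main} thus holds without discretisation for any trial with $S(y)\leq S(x)$. We make no claim of termination in this setting.

\section{Conclusion}
Descent and local optimality for all three algorithms follow from summing \eqref{key} along paths: along $y\wedge p_s$ for the lower bound, and through $x\wedge y$ or $x\vee y$ for the upper bounds. With \eqref{minus} and \eqref{plus}, SupSub and ModMod no longer need the constant $\lambda$, and each modular bound on $D$ is determined by $\mathcal{O}(\sum_i k_i)$ function values.

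\begin{thebibliography}{13}

\bibitem{bach}
Francis Bach.
\newblock Submodular functions: from discrete to continuous domains.
\newblock {\em Mathematical Programming}, 175:419--459, 2019.

\bibitem{cunningham}
William~H. Cunningham.
\newblock Decomposition of submodular functions.
\newblock {\em Combinatorica}, 3(1):53--68, 1983.

\bibitem{edmonds}
Jack Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{eoh}
Marwa El~Halabi, George Orfanides, and Tim Hoheisel.
\newblock Difference of submodular minimization via DC programming.
\newblock In {\em International Conference on Machine Learning}, PMLR 202:9172--9201, 2023.

\bibitem{fujishige}
Satoru Fujishige.
\newblock {\em Submodular Functions and Optimization}.
\newblock Elsevier, second edition, 2005.

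\bibitem{ib}
Rishabh Iyer and Jeff Bilmes.
\newblock Algorithms for approximate minimization of the difference between submodular functions, with applications.
\newblock arXiv:1207.0560, 2012.

\bibitem{jb}
Stefanie Jegelka and Jeff Bilmes.
\newblock Submodularity beyond submodular energies: coupling edges in graph cuts.
\newblock In {\em IEEE Conference on Computer Vision and Pattern Recognition}, 2011.

\bibitem{mp}
Conor McMeel and Panos Parpas.
\newblock Majorisation-minimisation algorithms for minimising the difference between lattice submodular functions.
\newblock arXiv:1905.13492, 2019.

\bibitem{nb}
Mukund Narasimhan and Jeff Bilmes.
\newblock A submodular-supermodular procedure with applications to discriminative structure learning.
\newblock In {\em Uncertainty in Artificial Intelligence}, 2005. arXiv:1207.1404.

\bibitem{nwf}
George~L. Nemhauser, Laurence~A. Wolsey, and Marshall~L. Fisher.
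\newblock An analysis of approximations for maximizing submodular set functions---I.
\newblock {\em Mathematical Programming}, 14:265--294, 1978.

\bibitem{ohe}
George Orfanides, Tim Hoheisel, and Marwa El~Halabi.
\newblock Discrete and continuous difference of submodular minimization.
\newblock In {\em International Conference on Machine Learning}, PMLR 267:47302--47338, 2025.

\bibitem{schrijver}
Alexander Schrijver.
\newblock A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
\newblock {\em Journal of Combinatorial Theory, Series B}, 80(2):346--355, 2000.

\bibitem{topkis}
Donald~M. Topkis.
\newblock Minimizing a submodular function on a lattice.
\newblock {\em Operations Research}, 26(2):305--321, 1978.

\end{thebibliography}

\end{document}
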